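\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\rsd}{\ensuremath{\mathit{RSD}}\xspace}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{frontmatter}

\title{Parametrized Memory Lower Bounds for\\ Random Serial Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\emph{Random serial dictatorship} (\rsd) is a standard rule for voting and assignment whose probabilities are \#P-hard to compute. The parametrized algorithms of Aziz and Mestre first reduce the profile to a tally. It has $3^{m-1}$ entries for $m$ alternatives, and $\lfloor e\,m!\rfloor$ entries for $m$ houses with possibly incomplete preference lists. We show that both tallies are exactly optimal: any summary of $n$ agents that yields the exact probabilities after further agents join determines the whole tally. For assignment, randomization and rereading the profile help little. With $n\ge 4m^2m!$ agents, even with complete lists, computing one probability exactly in $s$ passes takes $\Omega\big((m-1)!\,2^{-m}\log(n/m!)/s\big)$ bits, which is within a factor $O(sm2^m)$ of the size of the tally. The bounds are unconditional, and they concern memory rather than time.
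\end{abstract}

\end{frontmatter}

\section{Introduction}

In voting, a group of agents has to select one of $m$ alternatives. In assignment, $m$ houses have to be distributed among the agents, at most one to each. \emph{Random serial dictatorship} (\rsd) treats the two problems alike~\cite{AS98,Gib77}. The agents are put in a uniformly random order, and each in turn either discards all but his favourite remaining alternatives or takes his favourite remaining house.

One run of the rule is easy to carry out. When time or money is to be divided, however, one needs the probabilities, and computing them is \#P-hard~\cite{ABB13,SS15}. Aziz and Mestre~\cite{AM14} showed that the problem is fixed-parameter tractable in $m$. On a profile $R$, their algorithms take time $O(|R|+m3^m2^{3^m})$ for voting and $O(|R|+m^{m^m})$ for assignment.

Both algorithms reduce the profile to a \emph{tally} and then run a dynamic program on it. In voting, the tally counts the agents of each \emph{signature}, which records how an agent compares every alternative with the one whose probability is sought. In assignment, it counts the agents of each \emph{type}, that is, of each preference list. There are $3^{m-1}$ signatures and $\lfloor e\,m!\rfloor$ types, and these numbers drive the dependence on $m$.

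We ask how far the tallies can be shortened. For assignment there is reason to hope for a large saving. An agent acts only once, and he then faces one of only $2^m$ sets of houses. It might therefore suffice to record how many agents would choose each house from each set. These $m2^{m-1}$ numbers do suffice if the dictators are drawn with replacement. We show that drawing them without replacement raises the requirement from exponential to factorial.

\paragraph{Time vs.\@ memory}

Superpolynomial lower bounds on the running time have to rest on a hypothesis, and the most common one, the Exponential Time Hypothesis, has recently been refuted (see~\cite{MIT26}). Lower bounds on memory can be proved outright. We use two standard measures.

The first is the \emph{compilation complexity} of Chevaleyre et al.~\cite{CLMR09}. Write $R+Q$ for the profile obtained when the agents of $Q$ join those of $R$. Two $n$-agent profiles $R$ and $R'$ are \emph{equivalent} if, for every $Q$, the probabilities of interest are the same in $R+Q$ and $R'+Q$. A summary of $R$ must identify its equivalence class. The compilation complexity is the logarithm of the number of classes, rounded up. (Logarithms of numbers are binary.) It has been studied for many deterministic voting rules~\cite{CLMR09,KL24,XC10}. Gonczarowski and Thomas~\cite{GT22} study related measures for deterministic matching mechanisms, among them serial dictatorship with a fixed order. We know of no such results for the \rsd probabilities.

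The second measure is the memory of a streaming algorithm. An \emph{$s$-pass algorithm} knows $m$ and $n$ and reads the agents one at a time, $s$ times over, in the order in which they are given. It uses $b$ bits of memory if it is in one of $2^b$ states whenever it moves from one agent to the next. Its computation is unrestricted. A randomized algorithm must succeed with probability at least $2/3$ on every input.

\paragraph{Contributions}

We determine the compilation complexity of \rsd exactly in both settings: two $n$-agent profiles are equivalent if and only if they have the same tally (Theorems~\ref{thm:voting} and~\ref{thm:types}). In the assignment setting, the probabilities of added agents who each accept at most two houses reveal the entire anonymous profile.

For exact assignment probabilities we then prove a lower bound that also holds for complete lists, randomized algorithms and many passes (Theorem~\ref{thm:passes}). With $n\ge4m^2m!$ agents, the product of the memory and the number of passes is at least $(m!)^{1-o(1)}$.

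The two settings react differently to approximation. With complete lists, one pass and $2^{O(m)}\log n$ bits give an assignment probability up to any fixed relative error. In voting with sufficiently many agents, a one-pass approximation within any fixed factor still needs $\Omega(3^m)$ bits. Along the way we observe that the second stage of the voting algorithm needs only $O(m3^m)$ arithmetic operations, which is nearly linear in the length of the tally.

\section{Voting Setting}

There are $n$ agents and a set $A$ of $m\ge2$ alternatives. A profile $R$ gives each agent $j$ a weak order on $A$, and $\max_j(X)$ is the set of his best alternatives in $X\subseteq A$. Starting from $X=A$, the agents act in a uniformly random order, and agent $j$ replaces $X$ by $\max_j(X)$. The outcome is drawn uniformly from the final set. We fix $a\in A$. The probability of interest is the probability $\rsd(R)(a)$ that the outcome is $a$.

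As in~\cite{AM14}, the \emph{signature} of an agent is the pair $(C,D)$, where $C$ is the indifference class of $a$ and $D$ is the set of alternatives that he strictly prefers to $a$. Each alternative other than $a$ can be better than, equal to or worse than $a$, so there are $3^{m-1}$ signatures. The tally $t_R$ gives the number $t_R(\sigma)$ of agents with each signature $\sigma$.

\begin{example}[An added agent reveals a signature]
Let $R$ consist of one agent with $b\succ a\succ c$, and $R'$ of one agent with $b\succ c\succ a$. Both profiles select $b$. Add an agent with $a\sim c\succ b$. If he acts first, the original agent has to choose from $\{a,c\}$. The probability of $a$ becomes $1/2$ for $R$ and stays $0$ for $R'$.
\end{example}

We first show that the tally suffices. The recurrence below conditions on the first dictator, as that of~\cite{AM14} does, but its states are sets of alternatives instead of sets of signatures.

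\begin{lemma}\label{lem:dp}
$\rsd(R)(a)$ can be computed from $t_R$ with $O(m3^m)$ arithmetic operations, and hence from $R$ with $O(|R|+m3^m)$ operations.
\end{lemma}

\begin{proof}
For $a\in Y\subseteq X\subseteq A$, let $t(X,Y)$ be the number of agents $j$ with $\max_j(X)=Y$. View a signature as a word in $\{\text{better},\text{equal},\text{worse}\}^{A\setminus\{a\}}$. Then $t(X,Y)$ is the sum of $t_R$ over the words that read ``equal'' on $Y\setminus\{a\}$ and ``worse'' on $X\setminus Y$. Yates's method gives all these sums with $O(m3^m)$ additions: for each coordinate in turn, replace every entry that reads ``better'' there by the sum of the three entries that agree with it elsewhere.

Let $M[X]$ be the probability that $a$ is selected when the process starts from $X\ni a$. If $t(X,X)=n$, then $M[X]=1/|X|$. Otherwise consider the first agent who is not indifferent on $X$. He is uniformly distributed among $n-t(X,X)$ agents. If he leaves the set $Y$, then he and all his predecessors are indifferent on $Y$. So all agents who are not indifferent on $Y$ are still to come, in uniformly random order. Therefore
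\[
M[X]=\frac{1}{n-t(X,X)}\sum_{a\in Y\subsetneq X}t(X,Y)\,M[Y].
\]
These sums have fewer than $3^{m-1}$ terms in total, and $\rsd(R)(a)=M[A]$.
\end{proof}

To recover the tally we add many copies of a few agents and vary their number, a device also used in the hardness proofs of~\cite{ABB13}. Define a partial order on signatures by
\[
(C',D')\le(C,D)\iff D'\subseteq D\ \text{ and }\ C'\cup D'\subseteq C\cup D,
\]
and put $\hat t_R(\sigma)=\sum_{\sigma'\le\sigma}t_R(\sigma')$. For $\sigma=(C,D)$, let $Q_\sigma(k,\ell)$ consist of two groups. The first has $\ell$ agents whose indifference classes are $A\setminus D$ followed by $D$. The second has $k$ agents with a linear order that lists $A\setminus C$, then $a$, then $C\setminus\{a\}$.

\begin{lemma}\label{lem:probe}
Let $R$ have $n$ agents and let $\sigma=(C,D)$. Put $g=1$ if $C\cup D=A$, and $g=0$ otherwise. Then
\[
\lim_{k\to\infty}k\Big(\lim_{\ell\to\infty}\rsd(R+Q_\sigma(k,\ell))(a)-g\Big)=\hat t_R(\sigma)-ng .
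\]
\end{lemma}

\begin{proof}
As $\ell\to\infty$, the first agent belongs to the first group with probability tending to $1$. He leaves $X=A\setminus D$, and the rest of his group has no effect. So the inner limit is the probability of $a$ when the other $n+k$ agents start from $X$.

The first of the $k$ linear agents decides the outcome. He selects $a$ exactly when the set $Z$ that he faces satisfies $a\in Z\subseteq C$. With probability $1-n/k+O(k^{-2})$ no agent of $R$ precedes him, and then $a$ is selected exactly when $g=1$. A given agent $j$ of $R$ is his only predecessor with probability $1/k+O(k^{-2})$. If $j$ has signature $(C',D')$, then $a\in\max_j(X)\subseteq C$ means that $D'\cap X=\emptyset$ and $C'\cap X\subseteq C$. This is the condition $(C',D')\le\sigma$. All other cases have total probability $O(k^{-2})$.
\end{proof}

\begin{theorem}\label{thm:voting}
In the voting setting, two $n$-agent profiles are equivalent if and only if they have the same number of agents of each signature. The compilation complexity of $\rsd(\cdot)(a)$ is therefore
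\[
\left\lceil\log\binom{n+3^{m-1}-1}{n}\right\rceil .
\]
\end{theorem}

\begin{proof}
If $t_R=t_{R'}$, then $t_{R+Q}=t_{R'+Q}$ for all $Q$, and Lemma~\ref{lem:dp} gives equivalence. If $R$ and $R'$ are equivalent, then $\hat t_R=\hat t_{R'}$ by Lemma~\ref{lem:probe}. Induction along the partial order gives $t_R=t_{R'}$. The binomial coefficient counts the possible tallies.
\end{proof}

The same added agents show that approximation does not remove the factor $3^m$.

\begin{corollary}\label{cor:approx}
Let $\gamma\ge1$, and let $n$ be sufficiently large in terms of $m$ and $\gamma$. Every randomized one-pass algorithm that approximates $\rsd(R)(a)$ within a factor $\gamma$ uses $\Omega(3^m)$ bits.
\end{corollary}

\begin{proof}
Let $\Sigma$ be the set of the $3^{m-1}-2^{m-1}$ signatures with $C\cup D\ne A$. The number $r(\sigma)=|D|+|C\cup D|\ge1$ is strictly increasing in the partial order. Fix an integer $B\ge\gamma^23^m$. For $x\in\{0,1\}^\Sigma$, let $R_x$ have $x_\sigma B^{r(\sigma)}$ agents of each signature $\sigma\in\Sigma$.

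By Lemma~\ref{lem:probe} we can choose $k$, and then $\ell$, so that $k\cdot\rsd(R_x+Q_\sigma(k,\ell))(a)$ is within $1/2$ of $\hat t_{R_x}(\sigma)$ for all $x$ and all $\sigma\in\Sigma$. This quantity is at least $B^{r(\sigma)}/2$ if $x_\sigma=1$, and at most $3^{m-1}B^{r(\sigma)-1}$ if $x_\sigma=0$. The two bounds differ by a factor greater than $\gamma^2$.

Completely indifferent agents change no probability, so we may pad every $R_x$ to $n-k-\ell$ agents. The state of the algorithm after reading $R_x$ is then a message from which any one requested bit of $x$ can be recovered with probability $2/3$. Such a message has $\Omega(|\Sigma|)$ bits, by the one-way lower bound for the index function~\cite{KNR99}.
\end{proof}

\section{Assignment Setting}

There is now a set $H$ of $m$ houses. Each agent has a \emph{list}, or \emph{type}, which is a linear order on the houses that he finds acceptable. A list is \emph{complete} if it contains every house. The agents act in a uniformly random order, and each takes the first free house on his list, if there is one. We write $\rsd(R)(i)(h)$ for the probability that agent $i$ gets house $h$. Including the empty list, there are $L=\sum_{k=0}^m m!/k!=\lfloor e\,m!\rfloor$ types.

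The probabilities of interest in $R+Q$ are the numbers $\rsd(R+Q)(i)(h)$ with $i$ in $Q$ and $h\in H$. Thus a summary of $R$ is not asked anything about the agents of $R$ themselves. We write $[\ell]=\{1,\dots,\ell\}$ and use $\mathbf 1[\cdot]$ for indicators.

\begin{example}[Choice frequencies do not suffice]
Consider the following profiles, with lists written from best to worst.
\begin{align*}
R:&\quad abcd,\quad badc & R':&\quad abdc,\quad bacd
\end{align*}
From every set, each house is chosen by equally many agents of $R$ and $R'$. This is Fishburn's example showing that choice frequencies do not identify a distribution of preferences~\cite{Fis98}.

Add an agent who accepts only $b$ and an agent $i$ who accepts only $c$. Agent $i$ loses $c$ exactly when he is last, the original agent who prefers $c$ to $d$ is third, and the first two agents take $a$ and $b$. This happens for one of the $24$ orders with $R$, and for two with $R'$. So $i$ gets $c$ with probability $23/24$ in one case and $22/24$ in the other.
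\end{example}

To separate all profiles we need a formula for the probability that a house stays free. Let $U\subseteq H$ contain a house acceptable to agent $j$, and let $D_j(U)$ be the set of houses that he prefers to his best house in $U$. We write $U\to_jU'$ if $U\subseteq U'\subseteq U\cup D_j(U)$. If $j$ accepts no house of $U$, then $U\to_jU'$ holds for no $U'$. An \emph{$h$-chain} of $R$ is a sequence
\[
\{h\}=U_0\to_{j_1}U_1\to_{j_2}\cdots\to_{j_r}U_r ,
\]
where $r\ge0$ and $j_1,\dots,j_r$ are distinct agents of $R$. Consecutive sets may be equal.

Let $\vec k=(k_x)_{x\in H}$ be a vector of nonnegative integers, and put $k(U)=\sum_{x\in U}k_x$. Add to $R$ an agent $i$ who accepts only $h$. For each house $x$, add $k_x$ further agents who accept only $x$, called the \emph{blockers} of $x$. Let $F_R^h(\vec k)$ be the probability that $i$ gets $h$.

\begin{lemma}\label{lem:chain}
With the sum taken over all $h$-chains of $R$,
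\begin{equation}\label{eq:chain}
F_R^h(\vec k)=\sum(-1)^{r+|U_r|-1}\prod_{q=0}^r\frac1{k(U_q)+q+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be the sets of free houses before and after the turn of an agent $j$. Then
\begin{equation}\label{eq:step}
\mathbf 1[U\subseteq S']=\mathbf 1[U\subseteq S]-\sum_{U':\,U\to_jU'}(-1)^{|U'\setminus U|}\,\mathbf 1[U'\subseteq S].
\end{equation}
Indeed, both sides vanish if $U\not\subseteq S$. If $U\subseteq S$, then $j$ takes a house of $U$ exactly when he accepts one and $D_j(U)\cap S=\emptyset$. By inclusion--exclusion, the sum is the indicator of this event. For a blocker of $x$ we use instead the identity $\mathbf 1[U\subseteq S']=\mathbf 1[U\subseteq S]\,\mathbf 1[x\notin U]$.

Fix an order of the agents and put $j_0=i$. Start from the indicator that $h$ is free at the turn of $i$, and apply these identities to his predecessors from last to first. Before the first agent, all houses are free and every indicator is $1$. Each resulting term corresponds to an $h$-chain, whose agents are those at which a term of the sum in~\eqref{eq:step} was chosen. Its sign is $(-1)^{r+|U_r|-1}$. A given chain contributes exactly when $j_r,\dots,j_1,j_0$ appear in this order and, for each $q$, no blocker of a house in $U_q$ precedes $j_q$.

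Let $G_q$ consist of $j_0,\dots,j_q$ and the blockers of the houses in $U_q$. The condition says that $j_q$ comes first in $G_q$ for every $q$. Given that $j_q$ comes first in $G_q$, the order of $G_q\setminus\{j_q\}\supseteq G_{q-1}$ is still uniform. So the condition has probability $\prod_q1/|G_q|$, which is the product in~\eqref{eq:chain}.
\end{proof}

\begin{theorem}\label{thm:types}
In the assignment setting with possibly incomplete lists, two $n$-agent profiles are equivalent if and only if they have the same number of agents of each type. The compilation complexity of \rsd is therefore
\[
\left\lceil\log\binom{n+\lfloor e\,m!\rfloor-1}{n}\right\rceil .
\]
Inequivalent profiles can be separated by adding at most $m2^m(n+m)$ agents, each of whom accepts at most two houses.
\end{theorem}

\begin{proof}
Equal tallies give equivalent profiles because \rsd is anonymous. For the converse, we reconstruct the tally of $R$ from $n$ and the probabilities of added agents of the stated kind.

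Let $R^+$ be obtained from $R$ by adding at most $m-1$ agents with lists of length two. We regard $F_{R^+}^h$ as the rational function~\eqref{eq:chain}. Multiplying it by $\prod_{U\ni h}\prod_{q=0}^{n+m-1}(k(U)+q+1)$ gives a polynomial of degree less than $d=2^{m-1}(n+m)$. So $F_{R^+}^h$ is determined by its values on $[d]^H$. Each of these values involves at most $m+md\le m2^m(n+m)$ added agents. We may therefore treat all the rational functions $F_{R^+}^h$ as known.

For distinct houses $w_0,\dots,w_\ell$, let $c(w)$ be the number of agents of $R$ whose list contains $w_\ell,\dots,w_1,w_0$ as a subsequence. It is enough to find all these numbers. Indeed, $c(w)$ counts the agents with exactly that list together with the agents with certain longer lists. Downward induction on the length then gives the count of every nonempty list, and $n$ gives that of the empty one. Fix $w$, and put $h=w_0$ and $W_q=\{w_0,\dots,w_q\}$.

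First let $\ell=0$. Letting $k_x\to\infty$ for each $x\ne h$ removes from $F_R^h$ all chains with $U_r\ne\{h\}$. What remains is
\[
\frac1{k_h+1}-\frac{c(w)}{(k_h+1)(k_h+2)}+O(k_h^{-3}),
\]
which determines $c(w)$.

Now let $\ell\ge1$. Say that agent $j$ \emph{serves} $q\in[\ell]$ if $W_{q-1}\to_jW_q$. The agents of $R$ who serve every $q\in[\ell]$ are exactly those counted by $c(w)$. For $J\subseteq[\ell]$, let $\nu_R(J)$ be the number of injective maps that send each $q\in J$ to an agent of $R$ who serves $q$.

We claim that $F_{R^+}^h$ determines $\nu_{R^+}([\ell])$. Let $k_x\to\infty$ for each $x\notin W_\ell$, which leaves the chains with $U_r\subseteq W_\ell$. Then, for $x=w_\ell,w_{\ell-1},\dots,w_0$ in this order, take the coefficient of $1/k_x$ in the expansion at $k_x=\infty$. In each product of~\eqref{eq:chain}, the factors that contain $k_x$ form a final segment. If this segment has exactly one factor, the operation deletes that factor. Otherwise it gives zero. As $k_{w_0}$ occurs in every factor, a chain survives all $\ell+1$ operations exactly when $r=\ell$ and $w_q\in U_q\setminus U_{q-1}$ for all $q\in[\ell]$. This means that $U_q=W_q$ for all $q$. There are $\nu_{R^+}([\ell])$ such chains, and each contributes $(-1)^{2\ell}=1$. The claim follows.

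An agent with the list $(w_q,w_0)$ serves $q$ and nothing else. For $J\subseteq[\ell]$, form $R^+$ by adding one such agent for each $q\in J$. Then
\[
\nu_{R^+}([\ell])=\sum_{J'\subseteq J}\nu_R([\ell]\setminus J').
\]
By induction on $|J|$, all values of $\nu_R$ are determined.

Finally, we pass from distinct agents to a single agent. Work in the ring $\mathbb Q[z_1,\dots,z_\ell]/(z_1^2,\dots,z_\ell^2)$, and let $\lambda_j$ be the sum of the $z_q$ over all $q$ served by $j$. The element
\[
Z=\sum_{J\subseteq[\ell]}\nu_R(J)\prod_{q\in J}z_q=\prod_{j\text{ in }R}(1+\lambda_j)
\]
is known. So is its formal logarithm $\ln Z=\sum_j\ln(1+\lambda_j)$, where all series terminate. The coefficient of $z_1\cdots z_\ell$ in $\ln(1+\lambda_j)$ is $(-1)^{\ell-1}(\ell-1)!$ if $j$ serves every $q$, and zero otherwise. Its coefficient in $\ln Z$ is thus $(-1)^{\ell-1}(\ell-1)!\,c(w)$, which determines $c(w)$.
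\end{proof}

Theorem~\ref{thm:types} leaves room for an algorithm that reads the profile several times, errs occasionally, is told $i$ and $h$ in advance, or handles only complete lists. We now allow all four at once. The plan is to split the profile between two players so that a single probability encodes the inner product of two long vectors, one held by each player.

Let $m\ge3$ and fix $h\in H$. Let $\mathcal O$ and $\mathcal E$ be the sets of odd and even numbers in $[m-1]$, with sizes $\alpha=\lceil(m-1)/2\rceil$ and $\beta=\lfloor(m-1)/2\rfloor$. Split $H\setminus\{h\}$ into sets $H_1$ and $H_2$ of sizes $\alpha$ and $\beta$. Let $\W$ be the set of complete lists $w=(w_1,\dots,w_m)$, from best to worst, that have $H_1$ in the positions $\mathcal O$, have $H_2$ in the positions $\mathcal E$, and end with $h$. Its size is
\[
K=\alpha!\,\beta!\ge(m-1)!/2^{m-1}.
\]

For $\varepsilon\subseteq\mathcal O$ or $\varepsilon\subseteq\mathcal E$, let $w^\varepsilon$ be obtained from $w$ by exchanging positions $r$ and $r+1$ for every $r\in\varepsilon$. These exchanges are disjoint. Let $v$ be any ordering of $H$ with $v_m=h$. We think of $v_q$ as the house taken at step $q$, so that $S_q=\{v_q,\dots,v_m\}$ is the set of houses free at that step. For $\mathcal P\in\{\mathcal O,\mathcal E\}$ and $J\subseteq[m-1]$, put
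\[
f_{\mathcal P}(w,v,J)=\sum_{\varepsilon\subseteq\mathcal P}(-1)^{|\varepsilon|}\prod_{q\in J}\mathbf 1[\,v_q\text{ is the first house of }w^\varepsilon\text{ in }S_q\,].
\]
We write $\bar J=[m-1]\setminus J$.

\begin{lemma}\label{lem:cancel}
For $w,w'\in\W$, the product $f_{\mathcal O}(w,v,J)\,f_{\mathcal E}(w',v,\bar J)$ equals $1$ if $v=w=w'$ and $J=\mathcal O$. Otherwise it equals $0$.
\end{lemma}

\begin{proof}
Suppose that $v=w$ and $q\in\mathcal P$. For $\varepsilon\subseteq\mathcal P$, the first house of $w^\varepsilon$ in $S_q$ is $v_q$ exactly when $q\notin\varepsilon$. So only $\varepsilon=\emptyset$ contributes to $f_{\mathcal P}(w,w,\mathcal P)$, which equals $1$. This proves the first statement.

Say that step $q$ \emph{tests} position $r$ of $w$ if $S_q$ contains $w_r$ and $w_{r+1}$ but none of $w_1,\dots,w_{r-1}$. For $r\in\mathcal P$ and $\varepsilon\subseteq\mathcal P$, the first $r-1$ houses of $w^\varepsilon$ are $w_1,\dots,w_{r-1}$ in some order. Hence adding $r$ to $\varepsilon$, or removing it, changes the first house of $w^\varepsilon$ in $S_q$ only if $q$ tests $r$. If some $r\in\mathcal P$ is tested by no step in $J$, the terms of $f_{\mathcal P}(w,v,J)$ therefore cancel in pairs.

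Suppose now that the product is nonzero. Then each position $r\in\mathcal O$ of $w$ is tested by a step $\phi(r)\in J$, and each position $r\in\mathcal E$ of $w'$ is tested by a step $\phi(r)\in\bar J$. A step tests at most one position of a given list, so $\phi$ is a permutation of $[m-1]$. Exactly $q-1$ houses are missing from $S_q$, so $\phi(r)\ge r$ for all $r$. Hence $\phi$ is the identity and $J=\mathcal O$.

It follows that the set $\{v_1,\dots,v_\ell\}$ equals $\{w_1,\dots,w_\ell\}$ for even $\ell$, and $\{w'_1,\dots,w'_\ell\}$ for odd $\ell$. For $\ell\le m-2$ this holds because step $\ell+1$ tests position $\ell+1$. For $\ell\ge m-1$ it holds because all three lists end with $h$. In particular, for each $\ell\le m-1$ this set has exactly $\lceil\ell/2\rceil$ houses in $H_1$, and so $v\in\W$.

In a list of $\W$, consecutive positions are reserved for different sets among $H_1$, $H_2$ and $\{h\}$. Such a list is therefore determined by its prefix sets of even length, and also by those of odd length. Thus $v=w$ and $v=w'$.
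\end{proof}

When all lists are complete and $n\ge m$, we adapt a term of~\cite{AM14} and call a sequence of $r$ distinct agents other than $i$ \emph{lucky} if $i$ takes $h$ when he acts directly after them. Then $r\le m-1$ and
\begin{equation}\label{eq:lucky}
\rsd(R)(i)(h)=\sum_{\text{lucky sequences}}\frac{(n-r-1)!}{n!}.
\end{equation}
Requiring the agents to be distinct creates correction terms in which, in effect, one agent acts many times. The next proof isolates these terms by a congruence. Isolating the degenerate terms in a count of injective maps is an idea familiar from subgraph counting~\cite{CDM17}.

\begin{theorem}\label{thm:passes}
Let $m\ge3$, let $p\ge m$ be a prime, and let $n\ge p^2m!$. Suppose that a randomized $s$-pass algorithm with $b$ bits of memory, given $i$ and $h$ in advance, computes $\rsd(R)(i)(h)$ exactly for all profiles of $n$ agents with complete lists. Then
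\[
(2s-1)\,b\ \ge\ (K-4)\log p-6,\qquad\text{where } K=\left\lceil\tfrac{m-1}2\right\rceil!\,\left\lfloor\tfrac{m-1}2\right\rfloor!\,.
\]
\end{theorem}

\begin{proof}
Alice holds $x\in\mathbb F_p^{\W}$ and Bob holds $y\in\mathbb F_p^{\W}$. They will use the algorithm to compute $\langle x,y\rangle=\sum_wx_wy_w\in\mathbb F_p$.

For each $w\in\W$ and $\varepsilon\subseteq\mathcal O$, Alice creates a \emph{group} of $pz$ agents with the list $w^\varepsilon$, where $z\in\{0,\dots,p-1\}$ represents $(-1)^{|\varepsilon|}x_w$. Bob does the same with $\mathcal E$ and $y$ in place of $\mathcal O$ and $x$. Groups are kept distinct even if their lists coincide. Bob also creates agent $i$, who ranks $h$ last.

Since $\binom{\alpha+\beta}{\beta}\ge2^\beta$, Bob has $K2^\beta\le(m-1)!$ groups and Alice has at most $2(m-1)!$. Each group has at most $p(p-1)$ agents, and $3(m-1)!\,p(p-1)+1\le n$. So the players can pad their parts to fixed sizes that sum to $n$, using agents who rank $h$ first. Let $R$ consist of Alice's agents followed by Bob's.

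As $i$ ranks $h$ last, the lucky sequences are those of length $m-1$ that leave $h$ free. They contain no padding agent. By~\eqref{eq:lucky}, the probability $\rsd(R)(i)(h)$ determines their number $\Lambda$. Let $\Lambda_A$ and $\Lambda_B$ count the lucky sequences that use only Alice's agents and only Bob's agents, respectively. Put $\mu_u=(-1)^{u-1}(u-1)!$. We claim that
\begin{equation}\label{eq:ip}
\Lambda-\Lambda_A-\Lambda_B\equiv p^2\mu_\alpha\mu_\beta\,\langle x,y\rangle\pmod{p^3}.
\end{equation}

The left side counts the lucky sequences that use agents of both players. Classify them by the group used at each step. A group of size $t$ that is used $u\ge1$ times can supply its agents in $t(t-1)\cdots(t-u+1)$ ways. Since $p$ divides $t$, this number is divisible by $p$ and is congruent to $\mu_ut$ modulo $p^2$. A class that uses three or more groups therefore has size divisible by $p^3$.

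Every other class uses one group $(w,\varepsilon)$ of Alice on a set $J$ of steps and one group $(w',\varepsilon')$ of Bob on $\bar J$, with $J$ and $\bar J$ nonempty. Modulo $p^3$ its size is $p^2\mu_{|J|}\mu_{|\bar J|}(-1)^{|\varepsilon|+|\varepsilon'|}x_wy_{w'}$. Such a choice of groups and steps leaves $h$ free exactly when the houses are taken in an order $v$ with $v_m=h$, and this $v$ is unique. Summing over $\varepsilon$ and $\varepsilon'$, we find that the left side of~\eqref{eq:ip} is congruent to
\[
p^2\sum_{w,w'\in\W}x_wy_{w'}\sum_{\emptyset\ne J\subsetneq[m-1]}\mu_{|J|}\mu_{|\bar J|}\sum_vf_{\mathcal O}(w,v,J)\,f_{\mathcal E}(w',v,\bar J).
\]
Lemma~\ref{lem:cancel} now gives~\eqref{eq:ip}.

The players run the algorithm on $R$, handing over its state $2s-1$ times. Alice also sends $\Lambda_A\bmod p^3$. Since $p\ge m$, the number $\mu_\alpha\mu_\beta$ is invertible modulo $p$. So whenever the algorithm is correct, Bob obtains $\langle x,y\rangle$ from~\eqref{eq:ip}. He announces his answer, an element of $\mathbb F_p$. The total communication is $c\le(2s-1)b+4\log p+2$ bits.

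We finish with the discrepancy argument of Chor and Goldreich~\cite{CG88}. Fix the random bits so that the answer $z(x,y)$ is correct for at least two thirds of all pairs. The pairs are partitioned into at most $2^c$ rectangles $X\times Y$, on each of which $z$ is constant. Let $\omega$ be a primitive complex $p$th root of unity. The matrix $(\omega^{\langle x,y\rangle})_{x,y}$ is $p^{K/2}$ times a unitary matrix. Using this and then the Cauchy--Schwarz inequality, we get
\[
\frac{p^{2K}}3\le\Big|\sum_{x,y}\omega^{\langle x,y\rangle-z(x,y)}\Big|\le\sum_{X\times Y}p^{K/2}\sqrt{|X||Y|}\le p^{K/2}\,2^{c/2}\,p^K.
\]
Hence $c\ge K\log p-4$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:passes}
Let $m\ge6$ and $n\ge4m^2m!$. Even for complete lists, every randomized $s$-pass algorithm that computes $\rsd(R)(i)(h)$ exactly uses
\[
\Omega\left(\frac{(m-1)!}{s\,2^m}\log\frac n{m!}\right)
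\]
bits. One deterministic pass with $O(m!\log(n/m!))$ bits suffices for arbitrary lists.
\end{corollary}

\begin{proof}
By Bertrand's postulate there is a prime $p$ with $\frac12\sqrt{n/m!}\le p\le\sqrt{n/m!}$. It satisfies $p\ge m$ and $n\ge p^2m!$. Since $K\ge12$, Theorem~\ref{thm:passes} gives $sb=\Omega(K\log p)$, which is the stated bound. For the upper bound, store the list of $i$ and the tally of the agents read so far. The tally takes at most $\binom{n+L}{L}\le(e(n+L)/L)^L$ values.
\end{proof}

In particular, memory and passes cannot both be bounded by $2^{o(m\log m)}(\log n)^{O(1)}$. Exactness is essential for this, as a standard use of colour coding~\cite{AYZ95,AR02} shows.

\begin{theorem}\label{thm:colour}
Let $0<\delta<1$ and $n\ge m$. For complete lists, a randomized one-pass algorithm can estimate $\rsd(R)(i)(h)$ with relative error at most $\delta$ using $O(m^2(2e)^m\delta^{-2}\log n)$ bits.
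\end{theorem}

\begin{proof}
Store the list of $i$, and give every other agent an independent uniform colour from $[m]$ as he is read. For each colour, each $S\subseteq H$ and each $x\in S$, count the agents of that colour whose first house in $S$ is $x$. This takes $O(m^22^m\log n)$ bits.

A sequence of $r\le m-1$ distinct agents has distinct colours with probability $\pi_r=m!/((m-r)!\,m^r)\ge e^{-m}$. Let $Y$ be the sum of $(n-r-1)!/(n!\,\pi_r)$ over the lucky sequences with distinct colours. Once we prescribe $r$ distinct colours and the $r$ houses taken, the number of matching sequences is a product of $r$ stored counts. So $Y$ can be computed from the memory.

By~\eqref{eq:lucky}, $\mathbb E Y=\rsd(R)(i)(h)$ and $0\le Y\le e^m\,\mathbb EY$. Thus $\operatorname{Var}Y\le e^m(\mathbb EY)^2$. By Chebyshev's inequality, the mean of $\lceil3e^m\delta^{-2}\rceil$ independent copies has the required accuracy with probability at least $2/3$.
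\end{proof}

\section{Conclusions}

\begin{table}[h]
\centering
\footnotesize
\begin{tabular}{llll}
\toprule
Setting & Task & Bits & Reference\\
\midrule
Voting & exact, summary & $\big\lceil\log\binom{n+3^{m-1}-1}{n}\big\rceil$ & Thm.~\ref{thm:voting}\\[3pt]
Voting, large $n$ & fixed factor, one pass & $\Omega(3^m)$ & Cor.~\ref{cor:approx}\\
\midrule
Assignment & exact, summary & $\big\lceil\log\binom{n+\lfloor e\,m!\rfloor-1}{n}\big\rceil$ & Thm.~\ref{thm:types}\\[3pt]
Assignment$^*$, $n\ge4m^2m!$ & exact, $s$ passes & $\Omega\big(\frac{(m-1)!}{s2^m}\log\frac n{m!}\big)$ & Cor.~\ref{cor:passes}\\[3pt]
Assignment$^*$ & factor $1\pm\delta$, one pass & $2^{O(m)}\delta^{-2}\log n$ & Thm.~\ref{thm:colour}\\
\bottomrule
\end{tabular}
\caption{Memory for \rsd probabilities. A star marks results for complete lists.}
\label{table:summary}
\end{table}

We have shown that the signatures and agent types counted by Aziz and Mestre are exactly the information that \rsd needs about a part of the profile (Table~\ref{table:summary}). For exact assignment probabilities with many agents, memory of order $(m!)^{1-o(1)}$ remains necessary with randomization, complete lists and $2^{O(m)}$ passes. These results do not restrict algorithms with random access to the profile.

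For a constant number of passes, our upper and lower bounds in the assignment setting differ by a factor of order $m2^m$. We leave open whether a second pass can save a factor exponential in $m$, and how much memory multi-pass algorithms need in the voting setting.

\end{document}
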